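# The Reliability Function of Distributed Time-Delay Estimation for White Gaussian Signals via Guarded Extremum Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sensors observe white Gaussian signals with correlation $\rho\in(0,1)$ and a relative delay that is uniform over $M$ consecutive integers. One sensor sends $k$ bits to the other, which must identify the delay. Weiss, Kochman and Wornell showed that, for fixed $M$, sending the index of the largest sample gives the error exponent $\rho^2/(2-\rho^2)$. We find the best exponent over all such $k$-bit schemes when $M\to\infty$, at every limiting rate $r=\lim(\log_2M)/k$ in $[0,\rho^2)$. It is attained by "guarded extremum encoding", which reports the largest sample that has no large neighbor. For $r>0$, the error probability of this scheme is optimal up to a factor polynomial in $k$. For fixed $M$, its exponent is at least $\rho^2/(2-2\rho^2)$, which is unbounded as $\rho\to1$. For $r>\rho^2$, the best success probability decays exponentially, and we find that exponent too.

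## 1. Introduction

Time-delay estimation (TDE) underlies localization, tracking and synchronization. When the sensors share only a narrow link, their signals cannot be cross-correlated directly. One then asks how reliably a delay can be identified from a given number of bits.

Weiss, Kochman and Wornell [1] proposed *extremum encoding* for this task, building on work on distributed inference of a correlation [5], [6]. The encoder reports where the largest of $2^k$ samples occurs, and the decoder looks for a nearby peak. For delays in $\{-d_m,\dots,d_m\}$, the main theorem of [1] bounds the error probability of this scheme between quantities of order $k^{-1/2}2^{-k\theta}$ and $d_m2^{-k\theta}$, where $\theta=\rho^2/(2-\rho^2)$. The journal version [2] studies the scheme further, including a regime in which the delay spread grows with $k$. The same exponent holds for complex baseband signals [3], and a detection counterpart is developed in [4].

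These works analyze particular schemes. Converses that cover all schemes are known for related problems without delay, through strong data processing [7] and hypercontractivity [8], [9]. The constant $\rho^2$ that appears below as a threshold is the strong data processing constant used in [7]. To our knowledge, the optimal trade-off between message size, delay spread and error probability has not been determined.

We treat the delay as a message in a channel coding problem and determine the reliability function. For many classical channels this function is known only at zero rate and at high rates. Here it can be found at every rate below the threshold.

### 1.1. Contributions

All results concern the model of [1], with a one-way, fixed-length message.

- *A scheme with a larger exponent.* We modify only the encoder of [1], keeping its observation window and its order of complexity. For fixed $d_m$, the exponent rises from $\mathsf{SNR}/(2+\mathsf{SNR})$ to at least $\mathsf{SNR}/2$.
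- *A matching converse.* When $d_m\to\infty$, no scheme has a better exponent at any limiting rate below $\rho^2$, even with unlimited samples. The proof adapts the Elias and straight-line arguments of channel coding [10]. The latter requires cutting a codeword in two, and our problem has no blocklength to cut. The main new tool, Lemma 3, divides the information in an arbitrary message between two virtual observations.
- *The threshold, and the optimality range of the original scheme.* We find the optimal success exponent above the rate $\rho^2$. Below it, with $d_m\to\infty$, plain extremum encoding has the optimal exponent exactly at rates of at least $\theta^2$.

Our calculations for the two specific schemes follow the classical analysis of orthogonal signaling [11]. We claim no priority over [1], [2] for the performance of the plain scheme itself.

## 2. Problem Formulation

As in [1], the encoder observes $x[n]$ and the decoder observes
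$$
y[n]=\rho\,x[n-d]+\bar\rho\,z[n],\qquad n\in\mathbb Z. \tag{1}
$$
Here $x$ and $z$ are independent sequences of iid standard normal variables, $0<\rho<1$, $\bar\rho=\sqrt{1-\rho^2}$, and $\mathsf{SNR}=\rho^2/\bar\rho^2$. The delay $d$ is independent of $(x,z)$ and uniform on $\mathcal D=\{-d_m,\dots,d_m\}$, with $d_m\ge1$.

A *scheme* consists of a message $m(x)\in\{0,1\}^k$ and an estimator $\widehat d(m,y)$. Both may use the entire respective signal, the value of $\rho$, and shared randomness independent of $(x,z,d)$. Let $\epsilon^*$ be the infimum of $\mathbb P(\widehat d\ne d)$ over all schemes.

Logarithms are natural unless marked otherwise. We write
$$
M=2d_m+1,\qquad N=2^k,\qquad K=\log N,\qquad R=\frac{\log M}{K},
$$
and call $R$ the *rate*. The standard Gaussian measure, in any dimension, is denoted by $\gamma$, and $Q$ is the standard normal tail function. Constants in $O(\cdot)$ depend only on $\rho$.

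## 3. A Guarded Compression-Estimation Scheme

Let $\beta=\sqrt{2\log M}$. Call an index $n\in\{M-1,\dots,N-M\}$ *guarded* if
$$
x[n+\ell]\le\beta\quad\text{for all } 0<|\ell|\le M-1 .
$$

**Guarded Extremum Encoding:** The encoder sends the guarded index $j$ at which $x[j]$ is largest. If no index is guarded, it sends $j=0$.

**Maximum-Index-Based Estimation:** The decoder applies the rule of [1],
$$
\widehat d=\arg\max_{\ell\in\mathcal D}\,y[j+\ell].
$$

We denote the error probability of this scheme by $\epsilon_{\rm G}$. That of the plain scheme, in which $j$ maximizes $x[n]$ over $0\le n<N$, is denoted by $\epsilon_{\rm MIE}$.

### 3.1. Interpretation of the Guard

The following picture is only motivation. Measure amplitudes in units of $\sqrt{2K}$, so that the reported peak has height about $1$. At low rates, the dominant error of the plain scheme involves a second peak of $x$, of height about $\theta$, close to the first. A typical neighborhood only reaches height $\sqrt R$.

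If $\sqrt R<\theta$, the harmful neighborhoods are therefore rare, and the encoder can see and avoid them. A constant fraction of indices are guarded, so doing this barely lowers the reported peak. If $\sqrt R>\theta$, such second peaks are everywhere, and the guard should not help.

### 3.2. Computational Complexity

A sliding count of the samples exceeding $\beta$ finds all guarded indices in one pass. The total cost is $O(N+d_m)$, as in [1]. The encoder uses only $x[0],\dots,x[N-1]$. It needs $d_m$ and its own signal power, but neither sensor needs $\rho$.

## 4. Performance Analysis

Define
$$
\theta=\frac{\rho^2}{2-\rho^2},\qquad R_1=\theta^2,\qquad R_2=\frac{\rho^2}{(2-\rho^2)^2},
$$
so that $0<R_1<R_2<\rho^2$, and let
$$
E(R)=\begin{cases}
E_{\rm lo}(R):=\dfrac{\rho^2(1-\sqrt R)^2}{2\bar\rho^2}, & 0\le R\le R_1,\\[2mm]
\theta-R, & R_1\le R\le R_2,\\[1mm]
E_{\rm hi}(R):=\dfrac{(\rho-\sqrt R)^2}{\bar\rho^2}, & R_2\le R\le\rho^2 .
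\end{cases}
$$
The pieces agree at $R_1$ and $R_2$. We use the formulas $E_{\rm lo}$ and $E_{\rm hi}$ outside their ranges as well. Expanding the squares gives
$$
E_{\rm lo}(R)-(\theta-R)=\frac{(\theta-\sqrt R)^2}{1-\theta}. \tag{2}
$$

**Theorem 1 (Bounds on the optimal error probability).** *For every $\rho\in(0,1)$ there are $C$ and $k_0$, depending only on $\rho$, such that for all $k\ge k_0$ and all $d_m\ge1$ with $R\le\rho^2$,*
$$
e^{-C\Delta}\,2^{-kE(R)}\;\le\;\epsilon^*\;\le\;\epsilon_{\rm G}\;\le\;k^{C}\,2^{-kE(R)},
$$
*where*
$$
\Delta=\frac kM+\min\left\{\frac{\log k}{\sqrt R},\ \sqrt{k\log k}\right\}.
$$

The proof is in Section 4.1. Two consequences are immediate.

**Corollary 1 (Reliability function).** *Fix $\rho\in(0,1)$. If $k\to\infty$, $d_m\to\infty$ and $R\to r\in[0,\rho^2)$, then*
$$
\lim-\tfrac1k\log_2\epsilon^*=\lim-\tfrac1k\log_2\epsilon_{\rm G}=E(r).
$$
*If $r>0$, then $\epsilon_{\rm G}/\epsilon^*$ is bounded by a polynomial in $k$.*

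**Corollary 2 (Fixed delay spread).** *For fixed $\rho\in(0,1)$ and fixed $d_m$,*
$$
\liminf_{k\to\infty}-\tfrac1k\log_2\epsilon_{\rm G}\ \ge\ \frac{\mathsf{SNR}}2\ >\ \frac{\mathsf{SNR}}{2+\mathsf{SNR}}=\theta .
$$

*Proof of the corollaries.* The function $E$ is continuous, and $E(0)=\mathsf{SNR}/2$. If $M\to\infty$, then $\Delta=o(k)$. If $r>0$, then $\Delta/\log k$ is bounded. ∎

For fixed $d_m$, the two exponents given by Theorem 1 differ by $O(1/M)$, and we do not claim optimality there.

The next result, proved in Section 4.2, covers the plain scheme and the rates above $\rho^2$.

**Theorem 2 (Plain encoding and strong converse).** *Fix $\rho\in(0,1)$, and let $k\to\infty$ with $R\to r\in[0,\infty)$.*

*(a) If $r<\rho^2$, then $-\frac1k\log_2\epsilon_{\rm MIE}$ tends to $\theta-r$ for $r<R_1$, and to $E(r)$ for $r\ge R_1$.*

*(b) If $r>\rho^2$, then*
$$
\lim-\tfrac1k\log_2(1-\epsilon^*)=\lim-\tfrac1k\log_2(1-\epsilon_{\rm MIE})=
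\begin{cases}E_{\rm hi}(r),& r\le\rho^{-2},\\ r-1,& r>\rho^{-2}.\end{cases}
$$

Thus the optimal error probability tends to $0$ below the rate $\rho^2$ and to $1$ above it. By (2), in the setting of Corollary 1 the plain scheme has the optimal exponent if and only if $r\ge\theta^2$.

### 4.1. Proof of Theorem 1

For $u\ge0$ we have $Q(u)\le\frac12e^{-u^2/2}$, and $Q(u)$ is within constant factors of $e^{-u^2/2}/(1+u)$. Hence, for $|u|=O(\sqrt k)$ and $e^{-O(k)}\le q\le\frac12$,
$$
-\log Q(u)\le\tfrac12u^2+O(\log k),\qquad Q^{-1}(q)^2=2\log\tfrac1q+O(\log k). \tag{3}
$$

For $0<\sigma<1$, the *$\sigma$-channel* maps an input $X\in\mathbb R^n$ to $\sigma X+\bar\sigma Z$, where $\bar\sigma=\sqrt{1-\sigma^2}$ and $Z\sim\gamma$ is independent of $X$. We use three classical facts. In the last two, $X\sim\gamma$ and $Y$ is the corresponding output.

- **Isoperimetry** [12]. If $\gamma(G)\ge Q(a)$ and $t>0$, the open $t$-neighborhood of $G$ has measure at least $Q(a-t)$.
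- **Borell's noise stability theorem** [13]. If $\gamma(A)=Q(a)$ and $\gamma(B)\le Q(b)$, then $\mathbb P(X\in A,Y\in B)\le\mathbb P(X_1\ge a,Y_1\ge b)$.
- **Hypercontractivity** [14]. If $p,q>1$ and $(p-1)(q-1)=\sigma^2$, then $\mathbb P(X\in A,Y\in B)\le\gamma(A)^{1/p}\gamma(B)^{1/q}$.

Call a probability law *$\kappa$-bounded* if it has a density of at most $e^\kappa$ with respect to $\gamma$. Mixtures and orthogonal maps preserve this property. We need three lemmas, all valid in every finite dimension.

**Lemma 1 (Elias-type bound).** *Consider $L\ge2$ input laws for the $\sigma$-channel, each $\kappa$-bounded, and disjoint sets $B_1,\dots,B_L$. Let $1\le s\le L/2$ be an integer. Then, for some $i$, the output under the $i$th law falls outside $B_i$ with probability at least*
$$
\frac12\,Q\!\left(\frac{\sigma}{\bar\sigma}\sqrt{\frac{s+1}{2s}}\,\Big[\sqrt{2\kappa}-Q^{-1}(s/L)\Big]^+\right). \tag{4}
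$$

**Lemma 2 (Sphere-packing bound).** *If the input of the $\sigma$-channel is $\kappa$-bounded, with $\kappa>0$, and $\gamma(B)\le Q(b)$, then the output falls outside $B$ with probability at least*
$$
\frac12\,Q\!\left(\frac{\sigma\sqrt{2\kappa}-b}{\bar\sigma}\right). \tag{5}
$$

**Lemma 3 (Splitting a message).** *Let $J=k^2$ and $T=k^2+k$. Let $\xi_1,\dots,\xi_T$ be iid with law $\gamma$, and put $X=T^{-1/2}\sum_t\xi_t$. Suppose that $\gamma(A)\ge e^{-K}/2$ and that $K=K_1+K_2$ with $K_1,K_2\ge0$. Then there are a deterministic $\tau\in\{1,\dots,J\}$ and an event $H$, determined by $U=(\xi_1,\dots,\xi_\tau)$, such that*
$$
\mathbb P(H\mid X\in A)\ge\frac1{2k^2},
$$
*and, conditionally on $H\cap\{X\in A\}$:*

1. *the law of $U$ is $(K_1+\log(32k^4))$-bounded;*
2. *the law of $V=(\xi_{\tau+1},\dots,\xi_J)$ given $U$ is almost surely $K_2$-bounded.*

*If $\tau=J$, we take $V$ to be a fresh independent vector with law $\gamma$.*

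*Proof of Lemma 1.* Let $\delta$ be the largest of the $L$ probabilities in question, and put
$$
G_i=\{x:\mathbb P(\sigma x+\bar\sigma Z\notin B_i)\le2\delta\}.
$$
By Markov's inequality, the $i$th law gives $G_i$ mass at least $\frac12$. So $\gamma(G_i)\ge\frac12e^{-\kappa}\ge Q(\sqrt{2\kappa})$.

Take any $t>[\sqrt{2\kappa}-Q^{-1}(s/L)]^+$. By isoperimetry, the $t$-neighborhood of each $G_i$ has measure greater than $s/L$. Some point $w$ therefore lies in $s+1$ of these neighborhoods. For those indices, choose $x_i\in G_i$ with $\|x_i-w\|<t$. Then
$$
\sum_{i<i'}\|x_i-x_{i'}\|^2\le(s+1)\sum_i\|x_i-w\|^2\le(s+1)^2t^2,
$$
so two of the points are at distance $D\le t\sqrt{2(s+1)/s}$.

The two error probabilities of any test between these two inputs sum to at least $2Q(\sigma D/(2\bar\sigma))$. Since the sets $B_i$ are disjoint, this gives $4\delta\ge2Q(\sigma D/(2\bar\sigma))$. Letting $t$ decrease to its lower limit proves (4). ∎

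*Proof of Lemma 2.* Let $f$ be the input density with respect to $\gamma$, and put
$$
A=\{(x,u)\in\mathbb R^{n}\times\mathbb R:Q(u)\le e^{-\kappa}f(x)\}.
$$
Then $\gamma(A)=e^{-\kappa}=:Q(a)$, and under $\gamma$ conditioned on $A$ the component $x$ has density $f$. Borell's theorem, applied to $A$ and $B\times\mathbb R$, bounds the required probability from below by $\mathbb P(Y_1<b\mid X_1\ge a)$.

Since $Q(\sqrt{2\kappa})\le Q(a)/2$, the event $X_1\le\sqrt{2\kappa}$ has conditional probability at least $\frac12$. For each such value of $X_1$, the probability of $Y_1<b$ is at least $Q((\sigma\sqrt{2\kappa}-b)/\bar\sigma)$. ∎

*Proof of Lemma 3.* We follow the martingale $h_t=\mathbb P(X\in A\mid\xi_1,\dots,\xi_t)$, whose continuous-time version appears in Eldan's proof of Borell's theorem [15]. Under $\mathbb P_A=\mathbb P(\cdot\mid X\in A)$, the vector $(\xi_1,\dots,\xi_t)$ has density $h_t/h_0$ with respect to $\gamma$. Put $c=2h_0e^{K_1}$. Then
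$$
c>h_0,\qquad c\ge e^{-K_2}\ge2^{-k}.
$$

We first show that $h_t$ is unlikely to jump far over the level $c$. Fix $1\le t\le J$ and condition on $\xi_1,\dots,\xi_{t-1}$. Let $\chi=1/(T-t+1)<1/k$ and $W=\sqrt\chi\,(\xi_t+\dots+\xi_T)$. The event $X\in A$ becomes $W\in A'$ for a set with $\gamma(A')=h_{t-1}$.

Resampling $\xi_{t+1},\dots,\xi_T$ gives a copy $W'$ that has correlation $\chi$ with $W$. Hypercontractivity with $p=q=1+\chi$ yields
$$
\mathbb E[h_t^2\mid\xi_1,\dots,\xi_{t-1}]=\mathbb P(W\in A',W'\in A')\le h_{t-1}^{2/(1+\chi)} .
$$
When $h_{t-1}<c$, the right side is at most $h_{t-1}\,c\cdot c^{-2\chi/(1+\chi)}\le4c\,h_{t-1}$. Consequently,
$$
\mathbb P_A(h_{t-1}<c,\ h_t>8Jc)\le\frac{\mathbb E\big[h_t^2\,\mathbb 1_{h_{t-1}<c}\big]}{8Jc\,h_0}\le\frac1{2J}. \tag{6}
$$

Let $H_t=\{c\le h_t\le8Jc\}$ for $1\le t<J$, and $H_J=\{h_J\le8Jc\}$. If none of these events occurs, then there is a first $t\le J$ with $h_t\ge c$, and the event in (6) occurs at that $t$. Summing (6) over $t$ shows that $\mathbb P_A(\bigcup_tH_t)\ge\frac12$. Choose $\tau$ with $\mathbb P_A(H_\tau)\ge1/(2J)$, and set $H=H_\tau$.

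Under $\mathbb P_A(\cdot\mid H)$, the density of $U$ is
$$
\frac{\mathbb 1_H\,h_\tau}{h_0\,\mathbb P_A(H)}\le\frac{16J^2c}{h_0}=32k^4e^{K_1}.
$$
If $\tau<J$, the density of $V$ given $U$ is $h_J/h_\tau\le1/c\le e^{K_2}$. If $\tau=J$, it is $1$. ∎

*Proof of Theorem 1.* Throughout, $k$ is large in terms of $\rho$.

**Upper bound.** Let $\alpha=Q^{-1}(k^2/N)$. By (3),
$$
\alpha=\sqrt{2K}+O(\log k/\sqrt k).
$$
Since $R\le\rho^2<1$, we have $\alpha>\beta$ and $N\ge3M$. Call $n$ *good* if it is guarded and $x[n]\ge\alpha$.

The encoder's window contains $\lfloor N/(3M)\rfloor\ge N/(6M)$ disjoint blocks of length $3M$. Whether one of the middle $M$ indices of a block is good depends only on that block. At most one of them is good, because $\alpha>\beta$. As $Q(\beta)\le1/(2M)$, the probability that one is good equals
$$
MQ(\alpha)\big(1-Q(\beta)\big)^{2M-2}\ge MQ(\alpha)/e .
$$
The blocks are independent, so the probability that no good index exists is at most $e^{-k^2/(6e)}$.

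If a good index exists, the transmitted index is good. Every wrong lag $\ell$ satisfies $0<|\ell-d|\le M-1$, so it is covered by the guard. A union bound over the possible indices gives
$$
\epsilon_{\rm G}\le e^{-k^2/(6e)}+NQ(\alpha)P_0=e^{-k^2/(6e)}+k^2P_0, \tag{7}
$$
where, for iid standard normal $X_i$ and $Z_i$,
$$
P_0=\mathbb P\big(\exists\,1\le i<M:\ X_i\le\beta,\ \ \rho X_i+\bar\rho Z_i\ge\rho\alpha+\bar\rho Z_0\big).
$$

For $\lambda,\nu\ge0$, the indicator of the $i$th event is at most
$$
\exp\Big\{\sqrt{2K}\big[\nu(\beta-X_i)+\lambda(\rho X_i+\bar\rho Z_i-\rho\alpha-\bar\rho Z_0)\big]\Big\}.
$$
Condition on $Z_0$ and apply the union bound. Then use $\min\{1,v\}\le v^\omega$ for $0\le\omega\le1$, and average over $Z_0$. For $\lambda=O(1)$, this gives $\log P_0\le KF+O(\log k)$, where
$$
F=\omega\big[R+2\nu\sqrt R+(\lambda\rho-\nu)^2+\lambda^2\bar\rho^2-2\lambda\rho\big]+\omega^2\lambda^2\bar\rho^2 .
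$$
We choose the parameters as follows.

| Valid for | $\lambda$ | $\nu$ | $\omega$ | $-F$ |
|---|---|---|---|---|
| $R\le R_1$ | $\frac{\rho(1-\sqrt R)}{2\bar\rho^2}$ | $\lambda\rho-\sqrt R$ | $1$ | $E_{\rm lo}(R)$ |
| all $R$ | $\frac{\rho}{2-\rho^2}$ | $0$ | $1$ | $\theta-R$ |
| $R_2\le R\le\rho^2$ | $\sqrt R$ | $0$ | $\frac{\rho-\sqrt R}{\bar\rho^2\sqrt R}$ | $E_{\rm hi}(R)$ |

The range in the first row is exactly the condition $\nu\ge0$. The range in the last row is exactly $0\le\omega\le1$. Since $E(R)\le E(0)$, the first term of (7) is negligible, and the upper bound follows.

**Lower bound: reduction to one message.** By conditioning on the shared randomness, it suffices to treat deterministic schemes. A finite-valued measurable function of an iid sequence agrees with a function of finitely many coordinates outside an event of arbitrarily small probability. Apply this to the encoder and to each of the $N$ maps $y\mapsto\widehat d(m,y)$. Since $y$ is iid under every delay, the error probability changes arbitrarily little.

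Our bounds will not depend on the number of coordinates, so we may assume it is finite. Embedding the coordinates in a sufficiently long cycle turns (1) into
$$
y=\rho S^dx+\bar\rho z,\qquad x,z\in\mathbb R^n, \tag{8}
$$
where the cyclic shift $S$ is orthogonal.

Messages of probability less than $e^{-K}/2$ have total probability at most $\frac12$. It therefore suffices to prove
$$
-\log\epsilon_A\le KE(R)+O(\Delta),\qquad \epsilon_A:=\mathbb P(\widehat d\ne d\mid x\in A), \tag{9}
$$
for every set $A$ with $\gamma(A)\ge e^{-K}/2$ and every estimator $\widehat d=\widehat d(y)$. Note that $\Delta\ge\log k$.

**Case I: $M<12e^{R_1K}$.** Given $x\in A$, each $S^ix$ has a $(K+\log2)$-bounded law. Take the $L=(M+1)/2$ delays with the smallest conditional error probabilities. Each of these probabilities is at most $2\epsilon_A$.

Apply Lemma 1 to these delays, with $\sigma=\rho$ and $s=\min\{k,\lfloor L/2\rfloor\}$. With $b=Q^{-1}(s/L)\ge0$, (3) gives
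$$
-\log\epsilon_A\le\frac{\rho^2}{4\bar\rho^2}\Big(1+\frac1s\Big)\Big(\sqrt{2K+2\log2}-b\Big)^2+O(\log k).
$$
Here $1/s=O(1/k+1/M)$. Also $b^2=\beta^2+O(\log k)$, so
$$
|b-\beta|=O\big(\min\{\beta^{-1}\log k,\ \sqrt{\log k}\}\big).
$$
Since $\beta=\sqrt{2KR}$, we obtain $-\log\epsilon_A\le KE_{\rm lo}(R)+O(\Delta)$. In this case $R\le R_1+O(1/k)$, so (2) gives $KE_{\rm lo}(R)\le KE(R)+O(1)$. This proves (9).

**Case II: $M\ge12e^{R_1K}$.** Let $R'=\max\{R,R_2\}$. Since $R_1<R\le R'$, there are $K_1,K_2\ge0$ with
$$
K_1+K_2=K,\qquad R'K_1+R_1K_2=\log M .
$$
The function $E$ is affine on $[R_1,R_2]$, and $K_2=0$ when $R\ge R_2$. Hence
$$
KE(R)=K_1E_{\rm hi}(R')+K_2E_{\rm lo}(R_1). \tag{10}
$$
Put $L=\lceil2e^{R_1K_2}\rceil$, so that $2\le L\le M/4$, and put $s=\min\{k,\lfloor L/2\rfloor\}$.

We now create two virtual observations. In the notation of Lemma 3, write $x=T^{-1/2}\sum_{t\le T}\xi_t$, with the $\xi_t$ independent of $d$. Let $\sigma=\rho\sqrt{T/J}=\rho+O(1/k)$, which is less than $1$. With fresh independent $\zeta_t\sim\gamma$, define
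$$
\eta_t=\sigma S^d\xi_t+\bar\sigma\zeta_t,\qquad y=J^{-1/2}\sum_{t\le J}\eta_t .
$$
Given $d$, the vectors $x$ and $y$ are jointly Gaussian and standard, with $\mathbb E[yx^{\mathsf T}\mid d]=\rho S^d$. So $(d,x,y)$ has the law prescribed by (8).

Take $\tau,H,U,V$ from Lemma 3, and let
$$
Y'=(\eta_1,\dots,\eta_\tau),\qquad Y''=(\eta_{\tau+1},\dots,\eta_J).
$$
These are the $\sigma$-channel outputs for $S^dU$ and $S^dV$, where $S$ acts on each block. If $\tau=J$, we generate $Y''$ in this way from the fresh vector $V$. The estimator is a function of $(Y',Y'')$.

Let $P_i$ denote probability conditional on $d=i$, $x\in A$ and $H$. The last two events are independent of $d$ and of the channel noises, so
$$
\epsilon_A\ge\frac1{2k^2}\cdot\frac1M\sum_{i\in\mathcal D}P_i(\widehat d\ne i). \tag{11}
$$

Next we apply the list argument of [10]. Under $P_i$, the vectors $V$ and $Y'$ are conditionally independent given $U$. For every $y'$, Bayes' rule thus expresses the law of $S^iV$ given $Y'=y'$ as a mixture of $K_2$-bounded laws, so it is $K_2$-bounded. The noise in $Y''$ remains standard and independent of this input.

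Let $\delta_2$ be the value of (4) for $\kappa=K_2$ and our $L,s,\sigma$, and define
$$
B_i=\{y':P_i(\widehat d\ne i\mid Y'=y')<\delta_2\}.
$$
Lemma 1, applied to the decision regions of $y''\mapsto\widehat d(y',y'')$, shows that no $y'$ belongs to $L$ of the sets $B_i$. Hence $\sum_i\gamma(B_i)\le L$, and at least half of the delays satisfy $\gamma(B_i)\le2L/M$.

For each such delay, Lemma 2 gives $P_i(Y'\notin B_i)\ge\delta_1$. Here $\delta_1$ is the value of (5) for $\kappa=\kappa_1:=K_1+\log(32k^4)$ and $b=Q^{-1}(2L/M)$. For these delays $P_i(\widehat d\ne i)\ge\delta_1\delta_2$, and (11) yields
$$
\epsilon_A\ge\frac{\delta_1\delta_2}{4k^2}. \tag{12}
$$

It remains to evaluate $\delta_1$ and $\delta_2$. Consider the nonnegative numbers
$$
a_1=\sqrt{2\kappa_1},\quad b_1=Q^{-1}(2L/M),\quad a_2=\sqrt{2K_2},\quad b_2=Q^{-1}(s/L),
$$
and put $r_1=R'$ and $r_2=R_1$. By (3), for $i=1,2$,
$$
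a_i^2=2K_i+O(\log k),\qquad b_i^2=2r_iK_i+O(\log k).
$$
It follows that $a_ib_i=2\sqrt{r_i}K_i+O(\log k)$. Indeed, if $K_i\le\log k$, every term is $O(\log k)$. Otherwise, divide $a_i^2b_i^2-4r_iK_i^2=O(K_i\log k)$ by $a_ib_i+2\sqrt{r_i}K_i\ge2\sqrt{R_1}K_i$.

Moreover, $s\ge\min\{k,\frac23e^{R_1K_2}\}$, so $K_2/s=O(1)$. Using (3) and $\sigma=\rho+O(1/k)$, we get
$$
-\log\delta_1\le\frac{(\sigma a_1-b_1)^2}{2\bar\sigma^2}+O(\log k)=K_1E_{\rm hi}(R')+O(\log k),
$$
$$
-\log\delta_2\le\frac{\sigma^2}{4\bar\sigma^2}\Big(1+\frac1s\Big)(a_2-b_2)^2+O(\log k)=K_2E_{\rm lo}(R_1)+O(\log k).
$$
Together with (10) and (12), these prove (9). ∎

### 4.2. Proof of Theorem 2

**Part (a).** The largest of $N$ samples is below $\alpha$ with probability at most $e^{-k^2}$. So (7) holds for the plain scheme once the condition $X_i\le\beta$ is removed from $P_0$. The two rows of the table with $\nu=0$ do not use that condition, and they give the required upper bounds on $\epsilon_{\rm MIE}$. For $r\ge R_1$, Theorem 1 gives the matching lower bound.

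Let $r<R_1$ and $u=\sqrt{2KR_2}$. The event $\alpha\le x[j]\le\sqrt{2K}$ has probability at least $\frac12-e^{-k^2}$. Condition on $d$, on $j$, and on a value of $x[j]$ in this range. The samples $y[j+\ell]$ are then independent. At each wrong lag, the underlying sample of $x$ is standard normal, possibly conditioned to lie below $x[j]$.

Each wrong sample therefore exceeds $u$ with probability at least
$$
q=Q(u)-Q(\alpha)=e^{-KR_2+o(k)},
$$
where we used $R_2<1$. At least one does so with probability at least
$$
\tfrac12\min\{1,(M-1)q\}=e^{-K(R_2-r)+o(k)}.
$$
Independently, the correct sample is below $u$ with probability at least
$$
Q\big((\rho\sqrt{2K}-u)/\bar\rho\big)=e^{-K(\theta-R_2)+o(k)} .
$$
Multiplying gives $\epsilon_{\rm MIE}\ge e^{-K(\theta-r)+o(k)}$.

**Part (b).** The converse uses hypercontractivity in the manner of [8], [9]. In the model (8), let $A_m$ be the encoder's cells, and let $B_{m,i}$ be the region in which the decoder outputs $i$ given $m$. For $p,q>1$ with $(p-1)(q-1)=\rho^2$,
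$$
\mathbb P(\widehat d=d)\le\frac1M\sum_m\gamma(A_m)^{1/p}\sum_i\gamma(B_{m,i})^{1/q}\le N^{1-1/p}M^{-1/q},
$$
where the last step is concavity. With $q=1+v$ and $p=1+\rho^2/v$, the limiting exponent of the right side is
$$
\frac r{1+v}-\frac{\rho^2}{v+\rho^2}.
$$
For $\rho^2<r<\rho^{-2}$, the choice $v=\rho(1-\rho\sqrt r)/(\sqrt r-\rho)$ gives $E_{\rm hi}(r)$. For $r\ge\rho^{-2}$, letting $v\downarrow0$ gives $r-1$, which equals $E_{\rm hi}(r)$ at $r=\rho^{-2}$.

For achievability, fix $d$. For each $0\le n<N$, consider the event that:

- $x[n]\ge\sqrt{2K}$ and $y[n+d]\ge\beta$; and
- all other encoder samples are below $\sqrt{2K}$, and $y[n+\ell]<\beta$ for all $\ell\in\mathcal D\setminus\{d\}$.

These $N$ events are disjoint, and the plain scheme succeeds on each. The second condition is independent of the first, and has probability at least $1-NQ(\sqrt{2K})-MQ(\beta)=1-o(1)$. So, for a standard normal pair $(X,Y)$ with correlation $\rho$,
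$$
1-\epsilon_{\rm MIE}\ge(1-o(1))\,N\,\mathbb P(X\ge\sqrt{2K},\,Y\ge\beta).
$$
Conditioning on $X$ bounds the last probability from below by $Q(\sqrt{2K})\,Q((\beta-\rho\sqrt{2K})/\bar\rho)$. This gives the exponent $E_{\rm hi}(r)$. If $r>\rho^{-2}$, then eventually $\rho\beta\ge\sqrt{2K}$, and conditioning on $Y$ gives the lower bound $Q(\beta)/2$. This gives the exponent $r-1$. ∎

## 5. Numerical Illustration

The table evaluates the exponents in Corollary 1 and Theorem 2(a).

| SNR | $R_1$ | Threshold $\rho^2$ | Plain, $r=0$ | Optimal, $r=0$ | Plain, $r=\frac14$ | Optimal, $r=\frac14$ |
|---|---|---|---|---|---|---|
| 0 dB | 0.111 | 0.500 | 0.333 | 0.5 | 0.086 | 0.086 |
| 10 dB | 0.694 | 0.909 | 0.833 | 5 | 0.583 | 1.25 |
| 20 dB | 0.961 | 0.990 | 0.980 | 50 | 0.730 | 12.5 |

The plain exponent never exceeds $1$. At any fixed $r<1$, the optimal exponent eventually grows linearly with the SNR. The entries are asymptotic values, not simulation results. The constants in Theorem 1 depend on $\rho$, and the gain for short messages may be much smaller.

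## 6. Concluding Remarks

For the white Gaussian model with a growing delay spread, we determined the optimal error exponent at every rate below $\rho^2$ and the optimal success exponent at every rate above it. Adding a guard to the encoder of [1] attains the former, and the original scheme attains the latter.

The converse uses the delay only as a family of orthogonal maps, so it also applies to identifying one of $M$ known rotations or permutations of a white Gaussian vector. We leave open the exact polynomial prefactor, the effect of interaction, and the optimal exponent when the encoder's window is shorter than the delay spread.
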